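# Sharp Bounds for Server Extrapolation in Sequential Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In parallel federated learning (PFL) the clients train simultaneously and their models are averaged. In sequential federated learning (SFL) one model is handed from client to client. A server that extrapolates between rounds is known to speed up PFL, and Li and Lyu (2025) asked whether it can do the same for SFL. Suppose that $M\ge3$ smooth convex clients with a common minimizer are visited in a fixed order. We prove that no server that combines the round updates linearly, even one that knows the objectives, can beat the rate $R^{-p}$ in $R$ rounds, where

$$p=1+\frac2\pi\arctan\Big(\Big(\frac2c-1\Big)\tan\frac\pi M\Big)<2$$

and $c\in(0,1]$ measures the local work. A momentum method with power-law memory attains this rate. It does so on all smooth convex objectives for proximal and single-step local solvers, and on quadratics for any number of local steps. For the local learning rate $1/L$, the sharp rate is $R^{-1-2/M}$, and the sharp round complexity at condition number $\kappa$ is $\kappa^{M/(M+2)}$. PFL is polynomially faster, with $R^{-2}$ and $\sqrt\kappa$. Reshuffling the clients in every round removes the obstruction on quadratics, where $\sqrt{\kappa/M}$ rounds suffice.

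## 1. Introduction

Federated learning trains one model on data held by many clients. The clients may work in parallel, as in FedAvg (McMahan et al., 2017), or one after another, as in cyclic weight transfer (Chang et al., 2018). We follow Li and Lyu (2025) in calling the two forms PFL and SFL.

Li and Lyu (2025) proved matching upper and lower bounds on the stochasticity and heterogeneity terms of SFL in the convex cases, and found them no worse than those of PFL. Their optimization term, $LD^2/R$, is the same for both methods. They also showed that a constant server learning rate improves the bounds of both methods alike. Their paper ends by asking whether *server extrapolation*, which accelerates PFL (Jhunjhunwala et al., 2023; Li et al., 2024), can accelerate SFL too.

Two features of SFL make this question difficult.

(i) *A round is not a gradient step (vs. PFL).* With a proximal local solver, a PFL round is a gradient step on a convex function, so Nesterov's method applies. An SFL round composes $M$ different gradient steps, and the composition can rotate.

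(ii) *Only the end of a round is visible (vs. finite-sum methods).* The rotation is produced inside the round, where the server can neither observe nor correct it.

We compute exactly how much the rotation costs. Our contributions are as follows.

- We give a server method with rate $R^{-p}$ for a fixed client order (Subsection 4.2, Theorem 1 and Corollary 2). It also handles arbitrary heterogeneity. For exact gradients and an order shuffled once, it improves the optimization term of Li and Lyu (2025) from $R^{-1}$ to $R^{-1.98}$ and keeps their heterogeneity term.
- We prove a matching lower bound for all server rules (Subsection 4.3, Theorem 3). There is no logarithmic gap.
- We compare PFL and SFL when both use their best server (Section 5). With a fixed order, SFL is polynomially slower as soon as $M\ge3$. With reshuffling, it is faster on quadratics by a factor up to $\sqrt M$, and we give matching bounds for this case too (Theorem 4).

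## 2. Related Work

The closest topics are server steps in federated learning, shuffling methods, and cyclic projections.

FedExP (Jhunjhunwala et al., 2023) is motivated by clients that share a minimizer, and FedExProx (Li et al., 2024) is analyzed in that regime. Both concern PFL, and their convex guarantees decay as $1/R$. For SFL, Li and Lyu (2025, Appendix E) analyzed a constant server learning rate.

SFL with one local step is shuffling SGD (Mishchenko et al., 2020). Under reshuffling and a common minimizer, the best bound we know is $O(LD^2/(MR))$, due to Liu (2026). Tran et al. (2022) added a Nesterov step after each epoch and proved the rate $O(1/R)$. The lower bounds of Cha et al. (2023) and Li and Lyu (2025) allow averaging of the iterates, but they do not allow the server to move the starting point of a round.

Cyclic projection onto $M$ convex sets is another special case. Extrapolation of its sweeps goes back to Gearhart and Koshy (1989); see also Bauschke et al. (2003). Full acceleration is known for two sets (Beck and Teboulle, 2009) and for back-and-forth sweeps over affine sets (Björck and Elfving, 1979). We know of no earlier determination of the optimal exponent for one-way sweeps over three or more sets.

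Our proofs borrow several ideas.

- Swartworth et al. (2023) determined the numerical ranges of products of projections. Our hard instance uses a rotating family of complex lines of the kind that is extremal there.
- The effect of corners on polynomial inequalities is due to Szegő (1925). For the role of spectral shape in acceleration, see Nevanlinna (1993) and Azizian et al. (2020).
- Our upper bound uses a multiplier of the type of Zames and Falb (1968), brought to optimization by Lessard et al. (2016), and the Fourier proof of the isoperimetric inequality for polygons (Schoenberg, 1950).
- Theorem 4 uses the potential of Jain et al. (2018) and Liu and Belkin (2020), the symmetry of the expected sweep (Sun et al., 2020), and a coupling like those of Nagaraj et al. (2019) and Liu (2026).

## 3. Setup

*Notation.* The norm $\|\cdot\|$ is Euclidean, and $\|x\|_B^2=\langle x,Bx\rangle$. We write $\mathcal P_R$ for the set of real polynomials $P$ of degree at most $R$ with $P(0)=1$.

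*Problem formulation.* We minimize $F=\frac1M\sum_{m=1}^MF_m$ over $\mathbb R^d$, with $M\ge2$ and exact gradients. For a minimizer $x^*$ and an initial point $x^{(0)}$, put

$$F^*=F(x^*),\qquad D=\|x^{(0)}-x^*\|,\qquad \zeta_*^2=\frac1M\sum_m\|\nabla F_m(x^*)\|^2 .$$

The local objectives are $L$-smooth. If $F$ is $\mu$-strongly convex, we write $\kappa=L/\mu$.

*Local solvers.* Client $m$ applies a map $U_m$, of one of two kinds. The number $c$ is the fraction of the error that $U_m$ removes in a direction of curvature $L$.

- **Gradient solver:** $K$ gradient steps on $F_m$ with learning rate $0<\eta\le1/L$. Here $c=1-(1-\eta L)^K$, and we write $\tilde\eta=\eta MK$.
- **Proximal solver:** $U_m(x)=\arg\min_u\{\eta F_m(u)+\frac12\|u-x\|^2\}$ with $\eta>0$. Here $c=\eta L/(1+\eta L)$.

*Update rules of SFL and PFL.* A round of SFL with order $\pi$ applies $T=U_{\pi_M}\circ\cdots\circ U_{\pi_1}$. The order is *fixed* if all rounds use the same $\pi$. It is *reshuffled*, as in Li and Lyu (2025), if each round draws an independent uniform $\pi$. A round of PFL applies $T=\frac1M\sum_mU_m$.

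*Server rules.* Round $r=1,\dots,R$ starts at $x^{(r)}$ and returns $\Delta^{(r)}=x^{(r)}-T(x^{(r)})$. A server rule chooses the starting points and the output $\hat x$ subject to

$$x^{(r)}\in x^{(0)}+\operatorname{span}\{\Delta^{(s)}:s<r\},\qquad \hat x\in x^{(0)}+\operatorname{span}\{\Delta^{(s)}:s\le R\}.\tag{1}$$

The coefficients may be random and may depend on the objectives in any way. This covers extrapolation $x^{(r+1)}=x^{(r)}-\gamma_r\Delta^{(r)}$ with arbitrary $\gamma_r$, momentum, Anderson acceleration, restarts and averaging.

**Algorithm 1 (power-law server momentum).** The inputs are $a\in(0,1]$ and $R$. Define $\tau=5R^{1-a}$ and the numbers $b_j$ by

$$b(w)=\sum_{j\ge0}b_jw^j=\frac1{1+3(1-w)^a}.$$

Define a lower triangular $R\times R$ matrix $N$ and its row sums by

$$N_{rr}=\tfrac34r^2+2\tau r,\qquad N_{rs}=-rs\,b_{r-s}\quad(s<r),\qquad \rho_r=\sum_sN_{rs}.$$

Starting from $z^{(1)}=x^{(0)}$, set for $r=1,\dots,R$

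$$x^{(r)}=\frac{\rho_rz^{(r)}+\sum_{s<r}rs\,b_{r-s}\,y^{(s)}}{N_{rr}},\qquad y^{(r)}=T(x^{(r)}),\qquad z^{(r+1)}=z^{(r)}-\frac{\rho_r}{18\tau^2}\Delta^{(r)}.$$

Output $\hat x=\sum_rr\,x^{(r)}/\sum_rr$.

This has the form of Nesterov's method, with the latest output replaced by a heavy-tailed average of all earlier outputs. The clients' work is unchanged.

## 4. Convergence Analysis of SFL with Server Extrapolation

Throughout this section the order is fixed. For $n\ge2$ and $c\in(0,1]$, define

$$\beta=\frac2c-1,\qquad \psi=\arctan\Big(\beta\tan\frac\pi n\Big),\qquad p(n,c)=1+\frac{2\psi}\pi,\tag{2}$$

with $\psi=\pi/2$ when $n=2$. Then $p(2,c)=2$ and $p(n,1)=1+2/n$. For $n\ge3$ we have $1<p(n,c)<2$.

### 4.1 Assumptions

**Assumption 1.** Every $F_m$ is convex and $L$-smooth, and $F$ has a minimizer $x^*$.

**Assumption 2.** The point $x^*$ minimizes every $F_m$, that is, $\zeta_*=0$.

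**Assumption 3.** The solver is proximal, or $K=1$, or every $F_m$ is quadratic.

Assumption 2 is the regime in which FedExProx is analyzed, and it isolates the optimization term. The clients may still differ greatly away from $x^*$. Assumption 3 makes each $U_m$ a single gradient step on some convex function.

### 4.2 Upper Bounds

**Theorem 1.** *Let Assumption 1 hold.*

*(a) Under Assumptions 2 and 3, for every fixed order, Algorithm 1 with $a=p(M,c)-1$ satisfies*

$$F(\hat x)-F^*\le180\Big(cM+\frac1{cM}\Big)\frac{LD^2}{R^{p(M,c)}}.$$

*(b) Take the gradient solver with any $K$, allow any $\zeta_*$, and draw the order uniformly once. Algorithm 1 with $a=p(MK,\eta L)-1$ satisfies*

$$\mathbb E[F(\hat x)-F^*]\le(1+L^2\tilde\eta^2)\left(\frac{180D^2}{\tilde\eta R^{p(MK,\eta L)}}+\frac{6L\tilde\eta^2\zeta_*^2}{M}\right).$$

*Proof.* The full proof is in Appendix A. We add each client's convexity inequalities between pairs of rounds, with weights given by $N$. The error relative to the usual analysis of Nesterov's method is a signed area spanned by the updates within a round. The isoperimetric inequality bounds this area with the constant $\cot(\pi/n)$, where $n$ is the number of updates. The kernel $b$ has the largest phase for which this bound can be absorbed. ∎

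With exact gradients and $\tilde\eta\le1/(6L)$, Li and Lyu (2025, Subsection 4.2) obtain $3D^2/(\tilde\eta R)+18L\tilde\eta^2\zeta_*^2/M$. In that range $\tan\psi\ge11\pi$ in part (b), so the exponent exceeds $1.98$. The momentum does not amplify the heterogeneity term.

**Corollary 2.**

- ***Strongly convex:*** *In Theorem 1(a), let $F$ be $\mu$-strongly convex. With restarts, Algorithm 1 reaches $\|\hat x-x^*\|\le\varepsilon D$, for $\varepsilon\le\frac12$, in $O\big(((cM+\frac1{cM})\kappa)^{1/p(M,c)}\log\frac1\varepsilon\big)$ rounds.*
- ***Cyclic projections:*** *Let $C_1,\dots,C_M$ be closed convex sets with a common point $x^*$, and let $T$ project onto them in turn. Algorithm 1 with $a=2/M$ gives $\frac1M\sum_m\operatorname{dist}(\hat x,C_m)^2=O(MD^2R^{-1-2/M})$.*

*Proof.* For the first claim, a run with $R^{p(M,c)}\ge1440(cM+\frac1{cM})\kappa$ halves the distance to $x^*$. For the second, take $F_m=\frac12\operatorname{dist}(\cdot,C_m)^2$ and $L=\eta=K=1$. ∎

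### 4.3 Lower Bounds

**Theorem 3.** *Fix $M\ge3$ and either local solver, and let $p=p(M,c)$. There are positive constants $\epsilon_0,C_0,\kappa_0$, depending only on $M$, $\eta L$ and $K$, with the following property. In each case below and for every $R\ge1$, there are quadratic objectives satisfying Assumptions 1 and 2, and an initial point at distance $D$ from $x^*$, on which every fixed order and every server rule (1) obey the stated bound.*

- ***Strongly convex:*** *For $\kappa\ge\kappa_0$, with every $F_m$ being $\mu$-strongly convex,*
$$F(\hat x)-F^*\ge\epsilon_0\,\mu D^2\exp\big(-C_0R/\kappa^{1/p}\big).$$
- ***General convex:***
$$F(\hat x)-F^*\ge\epsilon_0\,LD^2/R^{p}.$$

*Proof.* The full proof is in Appendix B. We construct clients for which the eigenvalues of $I-T$ fill two arcs that leave the origin at the angles $\pm(\pi/2-\psi)$. The exterior angle at this corner is $p\pi$. A server applies a polynomial in $\mathcal P_R$ to $I-T$, and the corner limits how small that polynomial can be on the arcs. ∎

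The bounds hold on every sample path, so they also cover an order shuffled once. For $\eta=1/L$, the local maps in the general convex instance are projections onto subspaces. Hence both exponents in Corollary 2 are optimal.

*Key points and limitations of Section 4.* Under Assumptions 1–3, the optimal rate is $\Theta(LD^2R^{-p(M,c)})$ for each $M\ge3$ and each local solver. Three restrictions apply.

- We have not matched the dependence of the leading constants on $M$ and $c$.
- The local solver is held fixed as $R$ grows. If $\eta\to0$, a rescaled round becomes a gradient evaluation, in agreement with $p\to2$.
- For $K>1$ gradient steps on non-quadratic objectives, we only place the exponent between $p(MK,\eta L)$ and $p(M,c)$.

## 5. Comparison Between PFL and SFL

Table 1 compares the methods by the number of rounds.

| Method | Server | General convex error | Strongly convex rounds |
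|---|---|---|---|
| SFL, reshuffled (Li and Lyu, 2025) | none | $LD^2/R$ | $\kappa$ |
| SFL, reshuffled, $K=1$ (Liu, 2026) | none | $LD^2/(MR)$ | $\kappa/M$, by restarts |
| PFL (Subsection 5.1) | Nesterov | $LD^2/R^2$ | $\sqrt\kappa$ |
| **SFL, fixed order (Theorems 1, 3)** | optimal | $\Theta_M(LD^2/R^{1+2/M})$ | $\Theta_M(\kappa^{M/(M+2)})$ |
| **SFL, reshuffled, quadratics (Theorem 4)** | optimal | not treated | $\Theta(\sqrt{\kappa/M})$ |

*Table 1: Rates for $\zeta_*=0$ and large $\kappa$, omitting constants and $\log(1/\varepsilon)$. The first two rows use the learning rates of the cited papers. The last three use $\eta=1/L$ and $K=1$.*

### 5.1 Comparison under a Fixed Order

Under Assumptions 1–3, Appendix A.2 shows that $U_m=I-\nabla\phi_m$. Here $\phi_m$ is convex and $c$-smooth, and $F_m-F_m(x^*)\le\frac Lc(\phi_m-\phi_m(x^*))$. A PFL round therefore returns the gradient of $\frac1M\sum_m\phi_m$. Nesterov's method at the server gives $F(\hat x)-F^*=O(LD^2/R^2)$, and restarts give $O(\sqrt\kappa\log\frac1\varepsilon)$ rounds. These bounds hold for every $M$ and $c$.

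*Key points of Subsection 5.1.* Local work leaves the exponent of PFL at 2. By Theorem 3, any fixed amount of local work lowers the exponent of fixed-order SFL once $M\ge3$.

### 5.2 Comparison under Reshuffling

On quadratics, reversing the order transposes the round map, so a reshuffled round has no rotation on average. It has noise instead. We show that this noise is small enough for momentum to work, even at $\eta=1/L$.

**Algorithm 2 (server momentum with reshuffling).** Let $\alpha=\frac1{36}(1+\frac\kappa{cM})^{-1/2}$ and $y^{(0)}=z^{(0)}=x^{(0)}$. For $r=1,\dots,R$, set

$$x^{(r)}=\frac{y^{(r-1)}+\alpha z^{(r-1)}}{1+\alpha},\qquad y^{(r)}=x^{(r)}-\frac{\Delta^{(r)}}2,\qquad z^{(r)}=(1-\alpha)z^{(r-1)}+\alpha x^{(r)}-\frac{\Delta^{(r)}}{72\alpha}.$$

Output $\hat x=y^{(R)}$.

**Theorem 4.** *Consider quadratic objectives satisfying Assumptions 1 and 2, with $F$ being $\mu$-strongly convex, and a reshuffled order.*

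*(a) For either local solver, Algorithm 2 satisfies*

$$\mathbb E\|\hat x-x^*\|^2\le2D^2\exp\left(-\frac{R}{36\sqrt{1+\kappa/(cM)}}\right).$$

*(b) For the gradient solver with $\frac1L\le\tilde\eta\le\frac1{4\mu}$ and every $R$, there is an instance on which every server rule has $\|\hat x-x^*\|^2\ge D^2\exp(-8R\sqrt{\mu\tilde\eta})$.*

*Proof.* See Appendix C. ∎

If also $\tilde\eta\le M/L$, then $c\ge\eta KL/2$, and the bound in (a) is at most $2D^2\exp(-R\sqrt{\mu\tilde\eta}/54)$. The two parts then match up to absolute constants in the exponent.

*Key points of Subsection 5.2.* With an optimal server, reshuffling changes the exponent of $\kappa$ on quadratics from $1/p$ to $1/2$. In particular, no quadratic instance can extend Theorem 3 to reshuffled orders.

## 6. Conclusion

Server extrapolation accelerates SFL, but with a fixed order it falls short of what it achieves in PFL. The optimal exponent is given by (2), and it decreases with both the number of clients and the amount of local work. Reshuffling restores full acceleration on quadratics.

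The optimal rate under reshuffling for non-quadratic objectives remains open. So do the effect of stochastic gradients and the memory needed to attain the exponent $p$, since Algorithm 1 stores every round output.

## Appendix A. Proof of Theorem 1

### A.1 A Bound for Compositions of Gradient Steps

**Proposition 5.** *Let $n\ge2$ and $c\in(0,1]$. Let $\phi_1,\dots,\phi_n$ be convex and $c$-smooth, and let $x^*$ minimize $\Phi=\sum_i\phi_i$. Put*

$$T=(I-\nabla\phi_n)\circ\cdots\circ(I-\nabla\phi_1),\qquad o_i=\sum_{j<i}\nabla\phi_j(x^*),\qquad V=\sum_i\|o_i\|^2.$$

*Then Algorithm 1 with $a=p(n,c)-1$ satisfies*

$$\Phi(\hat x)-\Phi(x^*)\le(1+c^2n^2)\big(180D^2R^{-1-a}+11cV\big).$$

*Proof.* The algorithm commutes with translations, so assume $x^*=0$. Define

$$f_i(x)=\phi_i(x)-\phi_i(0)-\langle\nabla\phi_i(0),x\rangle .$$

Each $f_i$ is convex and $c$-smooth, with minimum value $0$ at $0$. Also $\sum_if_i=\Phi-\Phi(0)$.

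Let $x_i^r$ be the point where $\nabla\phi_i$ is evaluated in round $r$, and put $g_i^r=\nabla f_i(x_i^r)$. Then

$$x_i^r=x^{(r)}-\sum_{j<i}g_j^r-o_i,\qquad\Delta^{(r)}=\sum_ig_i^r.\tag{3}$$

We write $g^r=(g_1^r,\dots,g_n^r)$, so that $\|g^r\|^2=\sum_i\|g_i^r\|^2$.

*Step 1: convexity inequalities.* Every convex $c$-smooth function $f$ satisfies (Nesterov, 2018, Theorem 2.1.5)

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\tfrac1{2c}\|\nabla f(x')-\nabla f(x)\|^2.$$

Put $u_i^r=x_i^r-g_i^r/c$ and $e_i^r=f_i(x_i^r)-\|g_i^r\|^2/(2c)$. Applied to pairs among $x_i^r$, $x_i^s$ and $0$, the inequality becomes

$$e_i^r-e_i^s\le\langle g_i^r,u_i^r-u_i^s\rangle,\qquad e_i^r\le\langle g_i^r,u_i^r\rangle,\qquad e_i^r\ge0.$$

Multiply the first inequality by $-N_{rs}$ for $s<r$, multiply the second by $\rho_r$, and sum. By Lemma 6 below, these weights are nonnegative and column $s$ of $N$ sums to at least $\tau s$. Hence

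$$\tau\sum_ss\sum_ie_i^s\le\sum_{r,s}N_{rs}\sum_ie_i^s\le\sum_{r,s}N_{rs}\sum_i\langle g_i^r,u_i^s\rangle.\tag{4}$$

*Step 2: the terms internal to a round.* Define $n\times n$ matrices by

$$S_{ij}=\operatorname{sign}(i-j),\qquad A=\beta I-\mathbf 1\mathbf 1^{\mathsf T}+S.\tag{5}$$

The entry $A_{ij}$ equals $2/c-2$ for $j=i$, equals $-2$ for $j>i$, and vanishes for $j<i$. So (3) gives $u_i^s=y^{(s)}-o_i-\frac12(Ag^s)_i$. The right side of (4) therefore equals

$$\sum_r\Big\langle\Delta^{(r)},\sum_sN_{rs}y^{(s)}\Big\rangle-\sum_r\rho_r\sum_i\langle g_i^r,o_i\rangle-\frac12\sum_{r,s}N_{rs}\langle g^r,Ag^s\rangle.\tag{6}$$

Let $Z_0=1-b_0=\frac34$, let $Z_j=-b_j$ for $j\ge1$, and let $Z_j=0$ for $j<0$. Then $N_{rs}=rsZ_{r-s}+2\tau r\,\mathbb 1_{r=s}$. For the first summand, apply Lemma 7 below to $h^r=rg^r$. For the second, use $\langle g^r,Ag^r\rangle=\beta\|g^r\|^2-\|\Delta^{(r)}\|^2$. The last term of (6), including its sign, is then at most

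$$\sum_r\Big(\frac{r^2}2+\tau r\Big)\|\Delta^{(r)}\|^2-\tau\beta\sum_rr\|g^r\|^2.$$

*Step 3: telescoping.* The definition of $x^{(r)}$ gives $\sum_sN_{rs}y^{(s)}=\rho_rz^{(r)}-N_{rr}\Delta^{(r)}$. The terms involving $\Delta^{(r)}$ thus add up to

$$\rho_r\langle\Delta^{(r)},z^{(r)}\rangle-\Big(\frac{r^2}4+\tau r\Big)\|\Delta^{(r)}\|^2\le9\tau^2\big(\|z^{(r)}\|^2-\|z^{(r+1)}\|^2\big).$$

Here we used $\rho_r\le3\tau r$. The same bound shows that the middle term of (6) is at most

$$3\tau\sum_rr\|g^r\|\sqrt V\le\tau\sum_rr\Big(\frac{\|g^r\|^2}{2c}+\frac92cV\Big).$$

Let $E^r=\sum_if_i(x_i^r)=\sum_ie_i^r+\|g^r\|^2/(2c)$. Insert these estimates into (4), and use $\beta\ge1/c$ and $\sum_rr\ge R^2/2$. We obtain

$$\frac{\sum_rrE^r}{\sum_rr}\le\frac{18\tau D^2}{R^2}+\frac92cV=\frac{90D^2}{R^{1+a}}+\frac92cV.\tag{7}$$

*Step 4: returning to the server's points.* Smoothness and $\|g_i^r\|^2\le2cf_i(x_i^r)$ give

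$$f_i(x^{(r)})\le2f_i(x_i^r)+c\|x^{(r)}-x_i^r\|^2 .$$

By (3), $\|x^{(r)}-x_i^r\|^2\le4c(i-1)E^r+2\|o_i\|^2$. Summing over $i$ yields

$$\Phi(x^{(r)})-\Phi(0)\le2(1+c^2n^2)E^r+2cV.$$

Jensen's inequality and (7) complete the proof. ∎

### A.2 The Two Parts of Theorem 1

*Part (a).* Normalize $F_m(x^*)=0$. We show that $U_m=I-\nabla\phi_m$ for a convex $c$-smooth $\phi_m$ with $\phi_m(x^*)=0$ and $F_m\le\frac Lc\phi_m$.

- If $K=1$, take $\phi_m=\eta F_m$.
- For the gradient solver on a quadratic with Hessian $H_m$, take the quadratic centered at $x^*$ with Hessian $I-(I-\eta H_m)^K$. The function $\lambda\mapsto1-(1-\eta\lambda)^K$ is increasing and concave on $[0,L]$. It therefore lies between $c\lambda/L$ and $c$.
- For the proximal solver, take the Moreau envelope $\phi_m(x)=\min_u\{\eta F_m(u)+\frac12\|u-x\|^2\}$. Its conjugate is $(1+\frac1{\eta L})$-strongly convex, so $\phi_m$ is $c$-smooth. Since $\|\nabla F_m\|^2\le2LF_m$, the function $\sqrt{F_m}$ is $\sqrt{L/2}$-Lipschitz. By Cauchy–Schwarz, every $u$ satisfies
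$$F_m(x)\le\Big(\sqrt{F_m(u)}+\sqrt{L/2}\,\|x-u\|\Big)^2\le\Big(\frac1\eta+L\Big)\Big(\eta F_m(u)+\frac12\|x-u\|^2\Big).$$
Finally, $\frac1\eta+L=\frac Lc$.

Now apply Proposition 5 with $n=M$ and $V=0$, and use $F\le\frac L{cM}\Phi$.

*Part (b).* Apply Proposition 5 to the $n=MK$ individual steps. Each $\phi_i$ is one of the functions $\eta F_m$, the smoothness constant is $\eta L$, and $\Phi=\tilde\eta F$. Each $o_i/(\eta K)$ is a convex combination of two consecutive prefix sums of the vectors $\nabla F_{\pi_j}(x^*)$. These vectors sum to zero, so sampling without replacement gives

$$\mathbb E\Big\|\sum_{j\le m}\nabla F_{\pi_j}(x^*)\Big\|^2=\frac{m(M-m)}{M-1}\zeta_*^2\le\frac M2\zeta_*^2.$$

Thus $\mathbb EV\le MK\cdot\tilde\eta^2\zeta_*^2/(2M)$. Dividing the bound of Proposition 5 by $\tilde\eta$ proves (b). ∎

### A.3 Helpful Lemmas for the Upper Bounds

**Lemma 6.** *The $b_j$ form a probability distribution with $b_0=\frac14$. For $1\le r,s\le R$, we have $2\tau r\le\rho_r\le3\tau r$ and $\sum_rN_{rs}\ge\tau s$.*

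*Proof.* The series $k(w)=1-(1-w)^a$ has nonnegative coefficients, with $k(0)=0$ and $k(1)=1$. The first claim follows from $b=\frac14\sum_{l\ge0}(3k/4)^l$.

Let $J$ be a random variable with law $(b_j)$, and put $w=1-1/R$. The sequence $1-w^j$ is concave and nondecreasing in $j$, and $w^R\le1/e$. Hence $\min(j,R)\le R(1-w^j)/(1-1/e)$, and

$$\mathbb E\min(J,R)\le\frac{R(1-b(w))}{1-1/e}\le\frac{3R^{1-a}}{1-1/e}\le\tau .$$

The row sums are $\rho_r=r\,(2\tau+\mathbb E\min(J,r))$. The column sums are

$$s\Big(2\tau+s-\sum_{j=0}^{R-s}b_j(s+j)\Big)\ge s\,\big(2\tau-\mathbb E\min(J,R)\big)\ge\tau s.\qquad∎$$

**Lemma 7.** *Let $A$ be as in (5), and let $a=2\psi/\pi$. For all $h^1,\dots,h^R\in(\mathbb R^d)^n$,*

$$\sum_{r,s}Z_{r-s}\langle h^r,Ah^s\rangle\ge-\sum_r\Big\|\sum_ih_i^r\Big\|^2.$$

*Proof.* It suffices to treat $d=1$. For $|w|=1$ and $w\ne1$,

$$Z:=\sum_jZ_jw^j=1-b(w)=\frac1{1+X},\qquad X=\tfrac13(1-w)^{-a},\qquad|\arg X|\le\psi .$$

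By Parseval's identity, applied to $v=\sum_rh^rw^r$, it is enough to prove

$$\operatorname{Re}(Z\,v^*Av)\ge-|\mathbf 1^{\mathsf T}v|^2\qquad\text{for all }v\in\mathbb C^n.\tag{8}$$

Put $\ell_i=(2i-n-1)/n$, so that $\|\ell\|^2\le n/3$. Write $S=S_0+\ell\mathbf 1^{\mathsf T}-\mathbf 1\ell^{\mathsf T}$. The matrix $S_0$ is circulant. Its diagonal is zero, and its $(i,j)$ entry is $1-2k/n$ when $i-j\equiv k\in\{1,\dots,n-1\}$ modulo $n$. Its eigenvalues are $0$ and $(1+\xi)/(1-\xi)$, where $\xi^n=1$ and $\xi\neq1$. Hence $\|S_0\|=\cot(\pi/n)=\beta\cot\psi$.

Let $t=|\mathbf 1^{\mathsf T}v|$. The number $v^*Sv$ is purely imaginary, and its modulus is at most $\beta\cot\psi\,\|v\|^2+2\sqrt{n/3}\,\|v\|\,t$. Therefore

$$\operatorname{Re}(Z\,v^*Av)\ge\beta\big(\operatorname{Re}Z-\cot\psi\,|\operatorname{Im}Z|\big)\|v\|^2-2\sqrt{n/3}\,|\operatorname{Im}Z|\,\|v\|\,t-t^2\operatorname{Re}Z .$$

From $Z=|Z|^2(1+\overline X)$ and $|\arg X|\le\psi$, we get

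$$\operatorname{Re}Z-\cot\psi\,|\operatorname{Im}Z|\ge|Z|^2,\qquad|\operatorname{Im}Z|\le|Z|^2|X|\sin\psi .$$

Substituting these and minimizing over the value of $|Z|\,\|v\|$ gives

$$\operatorname{Re}(Z\,v^*Av)\ge-\Big(\frac{n\sin^2\psi}{3\beta}|ZX|^2+\operatorname{Re}Z\Big)t^2 .$$

The fraction is at most $1$. For $n=2$, this follows from $\beta\ge1$. For $n\ge3$, the inequality $\sin^2\psi\le\frac12\tan\psi$ bounds it by $\frac n6\tan\frac\pi n\le\frac{\sqrt3}2$. Finally,

$$|ZX|^2\le|Z|^2(\operatorname{Re}X+|X|^2)=1-\operatorname{Re}Z,$$

which proves (8). ∎

## Appendix B. Proof of Theorem 3

All instances are homogeneous quadratics with $x^*=0$, so $T$ is linear. By induction in (1), every output has the form

$$\hat x=P(I-T)x^{(0)},\qquad P\in\mathcal P_R.\tag{9}$$

It suffices to treat the order $1,\dots,M$. To cover all orders at once, take the direct sum of the $M!$ relabelings of the instance, each with squared initial distance $D^2/M!$. Constants in this appendix depend only on $M$, $\eta L$ and $K$.

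### B.1 The Basic Block

Identify $\mathbb R^4$ with $\mathbb C^2$, and let $\omega=e^{2\pi\mathrm i/M}$. For $t\in[0,\frac12]$, define

$$v_m=\big(\sqrt t,\ \sqrt{1-t}\,\omega^m\big)^{\mathsf T},\qquad F_m(x)=\tfrac L2|v_m^*x|^2.$$

Each Hessian is $L$ times an orthogonal projection. Both solvers therefore give $U_m=I-c\,v_mv_m^*$. Since $\sum_m\omega^m=0$,

$$F(x)=\tfrac L2\big(t|x_1|^2+(1-t)|x_2|^2\big)\ge\tfrac L2\,t\|x\|^2.\tag{10}$$

Let $W=\operatorname{diag}(1,\omega)$. Then $U_m=W^mU_0W^{-m}$ and $W^M=I$, so $T=(U_0W^{-1})^M$. The characteristic equation of $U_0W^{-1}$ is

$$(q-1)\big(q-(1-c)\bar\omega\big)+ct(1-\bar\omega)q=0 .$$

At $t=0$, the root $q=1$ is simple. It extends to an analytic root $q(t)$ with

$$q'(0)=-\Big(\frac1c+\frac1{\omega-1}\Big)^{-1}=-\frac2{\beta-\mathrm i\cot(\pi/M)} .$$

Thus $I-T$ has an eigenvalue $\lambda(t)=1-q(t)^M$ that satisfies

$$\lambda(t)=\frac{2Mt}{\beta-\mathrm i\cot(\pi/M)}+O(t^2).\tag{11}$$

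Let $\xi(t)$ be a corresponding unit eigenvector. The leading coefficient in (11) has argument $\vartheta=\pi/2-\psi\in(0,\pi/2)$, and $\pi-\vartheta=p\pi/2$. Below, $t$ ranges over the interval $[0,t_0]$ of Lemma 8.

### B.2 Strongly Convex Case

Replace the Hessians by $\mu I+(L-\mu)v_mv_m^*$. Let $u(s)=(1-\eta s)^K$ for the gradient solver, and $u(s)=1/(1+\eta s)$ for the proximal solver. Then

$$U_m=u(\mu)\,(I-c'v_mv_m^*),\qquad c'=1-\frac{u(L)}{u(\mu)}=c-O(1/\kappa),\qquad u(\mu)=1-O(1/\kappa).$$

In this subsection, $\lambda(t)$ and $\xi(t)$ are computed with $c'$ in place of $c$. The eigenvalue of $I-T$ on $\xi(t)$ is $\Lambda(t)=1-u(\mu)^M(1-\lambda(t))$.

Given $P\in\mathcal P_R$, put $H(w)=P\big(1-u(\mu)^M(1-w)\big)$. This polynomial equals $1$ at $w_0=1-u(\mu)^{-M}$, and $|w_0|=O(1/\kappa)$. Since $p(M,c')=p+O(1/\kappa)$, we have $|w_0|^{1/p(M,c')}=O(\kappa^{-1/p})$. For large $\kappa$, Lemma 8 at $w_0$ gives

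$$\max_t|P(\Lambda(t))|^2\ge\exp(-C_0R\kappa^{-1/p}).$$

By Lemma 9, there are finitely many points $t_j$ and probabilities $\nu_j$ such that $\sum_j\nu_j|P(\Lambda(t_j))|^2$ obeys the same bound for all $P\in\mathcal P_R$.

Take the direct sum of the blocks $t_j$, with $x^{(0)}=\bigoplus_jD\sqrt{\nu_j}\,\xi(t_j)$. By (9), $\|\hat x\|^2=D^2\sum_j\nu_j|P(\Lambda(t_j))|^2$. The claim follows from $F(\hat x)\ge\frac\mu2\|\hat x\|^2$.

### B.3 General Convex Case

Given $P\in\mathcal P_R$, put $H(w)=wP(w)^2$ and $k=2R+1$. Then $H'(0)=1$. Apply Cauchy's estimate on the circle $|w|=\delta k^{-p}$, followed by Lemma 8:

$$1\le\frac{k^pe^{C}}\delta\max_t|\lambda(t)|\,|P(\lambda(t))|^2 .$$

Since $|\lambda(t)|=O(t)$, it follows that $\max_tt|P(\lambda(t))|^2\ge\epsilon R^{-p}$ for a constant $\epsilon>0$. Choose $t_j$ and $\nu_j$ by Lemma 9, and form the direct sum of the basic blocks as above. By (9) and (10),

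$$F(\hat x)\ge\frac{LD^2}2\sum_j\nu_jt_j|P(\lambda(t_j))|^2\ge\frac{\epsilon LD^2}{2R^p}.\qquad∎$$

### B.4 Helpful Lemmas for the Lower Bounds

**Lemma 8.** *There are $t_0\in(0,\frac12]$, $\delta\in(0,1]$ and $C>0$ such that every real polynomial $H$ of degree at most $k$, with $k\geq1$, satisfies*

$$|H(w)|\le\exp\big(Ck|w|^{1/p}\big)\max_{0\le t\le t_0}|H(\lambda(t))|\qquad(|w|\le\delta).$$

*The constants $\delta$ and $C$ can be chosen uniformly for $c$ in a compact subset of $(0,1]$.*

*Proof.* Put $\vartheta'=(\vartheta+\pi/2)/2$. By (11) and analyticity, $|\lambda(t)|$ increases strictly for small $t$. For small $\delta$, define $t_0$ by $|\lambda(t_0)|=\delta$. The arc $\Gamma=\lambda([0,t_0])$ is then a polar graph

$$\Gamma=\{\varrho e^{\mathrm i\theta(\varrho)}:0\le\varrho\le\delta\},\qquad|\theta(\varrho)-\vartheta|\le C_1\varrho .$$

Take $\delta$ so small that $0<\theta(\varrho)<\vartheta'$ throughout. Normalize $\max_\Gamma|H|=1$. As $H$ is real, $|H|\le1$ also holds on the conjugate arc $\overline\Gamma$.

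Interpolate $H$ at the points $w_j\in\Gamma$ with $|w_j|=j\delta/k$, for $0\le j\le k$. These satisfy $|w_i-w_j|\ge|i-j|\delta/k$. Lagrange's formula gives, for $|w|\le\delta$,

$$|H(w)|\le\sum_{j=0}^k\frac{(2k)^k}{j!\,(k-j)!}\le(4e)^k.\tag{12}$$

The two arcs split the disc into a region $\Omega_+$, where $|\arg w|<\theta(|w|)$, and a region $\Omega_-$, where $|\arg w|>\theta(|w|)$. On these regions, use the harmonic functions

$$h_+(w)=\operatorname{Re}w,\qquad h_-(w)=\operatorname{Re}(-w)^{1/p}+\operatorname{Re}w,$$

with the principal branch of the power.

We claim that each is positive on the closure of its region, except at $0$. This is clear for $h_+$. On the closure of $\Omega_-$, we have $|\arg(-w)|\le p\pi/2+C_1|w|$. Consequently,

$$h_-(w)\ge\begin{cases}|w|\cos\vartheta'-C_1|w|^{1+1/p},&|\arg w|\le\vartheta',\\[2pt] |w|^{1/p}\cos\frac{\pi-\vartheta'}p-|w|,&|\arg w|\ge\vartheta'.\end{cases}$$

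Both cosines are positive and $p>1$, so the claim holds for small $\delta$.

By (12) and the claim, there is $C_2$ such that the subharmonic function $\log|H|-C_2kh_\pm$ is nonpositive on the boundary of $\Omega_\pm$. By the maximum principle, it is nonpositive inside. The bound follows from $h_\pm(w)\le2|w|^{1/p}$. Since $\lambda$ is jointly analytic in $(t,c)$, all choices can be made uniformly on compact sets of $c$. ∎

**Lemma 9.** *Let $g\ge0$ and $\Lambda$ be continuous functions on a compact interval, with $\Lambda$ complex-valued. Suppose that $\max_tg(t)|P(\Lambda(t))|^2\ge\epsilon$ for every $P\in\mathcal P_R$. Then some finitely supported probability measure $\nu$ satisfies $\int g\,|P(\Lambda)|^2\,d\nu\ge\epsilon$ for every $P\in\mathcal P_R$.*

*Proof.* The integral is convex and continuous in $P$. It is linear and weakly continuous in $\nu$, and the probability measures form a compact convex set. By the minimax theorem (Sion, 1958), $\max_\nu\inf_P=\inf_P\max_\nu\ge\epsilon$. The integral depends on $\nu$ only through the integrals of finitely many continuous functions. Carathéodory's theorem therefore gives a maximizer with finite support. ∎

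## Appendix C. Proof of Theorem 4

Assume $x^*=0$. By Appendix A.2, $U_m=I-B_m$ with $\frac cL\nabla^2F_m\preceq B_m\preceq I$. Put $B=\sum_mB_m$, so that $B\succeq\frac{cM}\kappa I$. Let $G=\mathbb E(I-T)$. Reversing the order transposes $T$, so $G$ is symmetric.

### C.1 Upper Bound

Put $\nu=72\alpha^2=\frac1{18}(1+\frac\kappa{cM})^{-1}$. For a fixed $x$ and $\Delta=x-Tx$, Lemma 10 below gives

$$G\succeq\nu I,\qquad\mathbb E\|\Delta\|^2\le2\|x\|_G^2,\qquad\mathbb E\|\Delta\|_{G^{-1}}^2\le36\|x\|_G^2 .$$

Consider one round, conditioned on the past. Denote the old iterates by $y,z$, the starting point by $x$, and the new iterates by $y^+,z^+$. Since $\mathbb E\Delta=Gx$,

$$\mathbb E\|y^+\|^2\le\|x\|^2-\tfrac12\|x\|_G^2.\tag{13}$$

Write $z^+=v-\frac\alpha\nu\Delta$, where $v=(1-\alpha)z+\alpha x$. Convexity of the squared norm and $36\alpha^2/\nu=\frac12$ give

$$\nu\,\mathbb E\|z^+\|_{G^{-1}}^2\le(1-\alpha)\nu\|z\|_{G^{-1}}^2+\alpha\|x\|^2-2\alpha\langle v,x\rangle+\tfrac12\|x\|_G^2.\tag{14}$$

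The definition of $x$ gives $\alpha v=x-(1-\alpha)y$. Hence

$$2\alpha\langle v,x\rangle\ge(1+\alpha)\|x\|^2-(1-\alpha)\|y\|^2.$$

Adding (13) and (14) shows that $\|y\|^2+\nu\|z\|_{G^{-1}}^2$ contracts in expectation by the factor $1-\alpha$. Its initial value is at most $2D^2$, which proves (a).

### C.2 Lower Bound

Give all clients the same diagonal Hessian, so that the order is irrelevant and (9) holds. A curvature $s\in[\mu,L]$ gives the eigenvalue $1-(1-\eta s)^{MK}$ of $I-T$. Since $\tilde\eta L\ge1$, these values cover the interval $[\mu\tilde\eta,\frac12]$.

Put $k=1/(2\mu\tilde\eta)\ge2$. By the extremal property of Chebyshev polynomials, every $P\in\mathcal P_R$ satisfies

$$\max_{[\mu\tilde\eta,\,1/2]}|P|^2\ge\Big(\frac{\sqrt k-1}{\sqrt k+1}\Big)^{2R}\ge\exp\big(-8R\sqrt{\mu\tilde\eta}\big).$$

Lemma 9 supplies the curvatures and the initial point, as in Appendix B.2. This proves (b). ∎

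### C.3 A Helpful Lemma for Reshuffling

**Lemma 10.** *For every $x$, we have $\mathbb E\|x-Tx\|_{I+B^{-1}}^2\le2\|x\|_G^2$. Moreover, $G\succeq\frac1{18}(I+B^{-1})^{-1}$.*

*Proof.* Let $x_0=x$ and $x_m=(I-B_{\pi_m})x_{m-1}$. Put $\Delta=x-x_M$ and $E=\sum_{m=1}^M\|x_{m-1}\|_{B_{\pi_m}}^2$. For every order,

$$E\le\|x\|^2-\|x_M\|^2\le2E,\qquad\|x-x_m\|_{B^{-1}}^2\le E.\tag{15}$$

The first two inequalities follow from $B_m\preceq2B_m-B_m^2\preceq2B_m$. The last holds because, for every $u$, Cauchy–Schwarz gives

$$\langle u,x-x_m\rangle=\sum_{j\le m}\langle u,B_{\pi_j}x_{j-1}\rangle\le\|u\|_B\sqrt E .$$

By (15), $\|\Delta\|_{I+B^{-1}}^2\le\|\Delta\|^2+\|x\|^2-\|x_M\|^2=2\langle x,\Delta\rangle$. Taking expectations proves the first claim. The same identity gives $\mathbb EE\le2\|x\|_G^2$.

For the second claim, put $d_j=\mathbb E\|x_{j-1}\|_{B_{\pi_j}}^2$ and fix $0\le m<M$.

- If $j>m$, exchangeability gives $\mathbb E\|x_m\|_{B_{\pi_j}}^2=d_{m+1}$.
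- If $j\le m$, let $x'$ be the result of visiting the first $m$ clients with $\pi_j$ omitted. Exchangeability gives $\mathbb E\|x'\|_{B_{\pi_j}}^2=d_m$. Nonexpansiveness gives $\|x_m-x'\|\le\|B_{\pi_j}x_{j-1}\|$. Since $B_{\pi_j}\preceq I$, we obtain $\mathbb E\|x_m\|_{B_{\pi_j}}^2\le2d_m+2d_j$.

Sum these bounds over $j$ and $m$. The coefficient of $d_i$ is at most $(M-i+1)+2i+2(M-i)\le3M$. Hence

$$\frac1M\sum_{m=0}^{M-1}\mathbb E\|x_m\|_B^2\le3\,\mathbb EE.\tag{16}$$

The norms $\|x_m\|$ are nonincreasing in $m$, so (15) also gives

$$\|x-x_m\|^2=\|x\|^2-\|x_m\|^2-2\langle x_m,x-x_m\rangle\le3E+\|x_m\|_B^2 .$$

It follows that

$$\langle x,(I+B^{-1})^{-1}x\rangle=\min_u\big\{\|u\|_B^2+\|x-u\|^2\big\}\le2\|x_m\|_B^2+3E .$$

Average over $m$ and take expectations. By (16), the result is at most $9\,\mathbb EE\le18\|x\|_G^2$. ∎
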